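# Corners Reveal the Flow: Reconstructing Navier–Stokes Fields from Surface Pressure via Unique Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned models reconstruct flows from pressure taps on a body. Classical uniqueness theorems, however, need the wall shear stress as well as the pressure. We prove that a corner supplies the missing information. In two and three dimensions, at any Reynolds number, the wall pressure in an arbitrarily small neighborhood of a vertex determines a steady or unsteady Navier–Stokes flow everywhere. The vertex may be a sharp trailing edge or a corner of a curved polyhedron, and neither the inflow nor the initial state needs to be known. On an analytic body, by contrast, wall pressure and wall shear can be prescribed independently. We also show that a pressure error $\varepsilon$ causes an interior error of at most $C\exp(-c\sqrt{\log(1/\varepsilon)})$. For steady flows observed by $N$ noisy taps, the minimax error over the whole domain lies between two negative powers of $\log N$. Polylogarithmically many Gaussian primitives attain it.

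## 1 Introduction

Pressure taps are the standard way to instrument a wing, and recent networks recover the surrounding field from a handful of them. FluidSplat, by Huang et al. [1], does so with a normalized mixture of $K$ Gaussians. Its authors ask how $K$ should grow with the number $N$ of surface sensors. For fields of smoothness $s$ they obtain $K^*\sim N^{d/(2s+d)}$, assuming that the sensors sample the whole domain stably. That assumption bypasses a more basic question: **does the pressure on a wall determine the flow?**

There is reason to expect a negative answer. On a no-slip wall the free Cauchy data are the pressure and the $d-1$ components of the shear stress. A tap measures one of these $d$ functions. For example, Couette flow and a fluid at rest have the same pressure.

We show that this count is misleading at a corner. Each face meeting there constrains one component of an auxiliary vector field, and faces with independent normals constrain all of it. Corner singularities are treated in [1] as an obstacle to approximation. For sensing, the corner is an advantage.

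We make three contributions.

1. **Identifiability.** Wall pressure near one vertex determines the entire flow (Theorem 1). Among polyhedral cones, our geometric condition is also necessary (Proposition 2).
2. **Stability.** The interior error decays faster than every negative power of $\log(1/\varepsilon)$ (Theorem 5).
3. **Capacity.** The minimax error under surface sensing is polylogarithmic, and so is the number of primitives sufficient to attain it (Theorem 6, Corollary 7).

## 2 Related Work

**Reconstruction from few sensors.** The networks of [1, 2] learn a map from readings to fields. Bonito and Guignard [3] give near-optimal recovery algorithms for Stokes flow with unknown boundary conditions. Nickl and Titi [4] obtain logarithmic rates for the initial state of a periodic flow from interior velocity samples.

**Uniqueness from wall data.** Velocity and full stress on a piece of wall determine a flow, by the theorem of Fabre and Lebeau [5]. Stability estimates appear in [6]. Pressure-only data arise in fluid–structure control. Lions and Zuazua [7] proved uniqueness for the linear Stokes system in generic analytic domains, and found that it fails in a ball.

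The closest work is by Osses and Puel [8]. They show that a planar Stokes eigenfunction vanishes if its pressure is constant on one side of a straight corner of angle other than $\pi$ and $3\pi/2$. They use a series expansion to obtain vanishing to infinite order, and then apply a theorem of Kozlov, Kondratiev and Maz'ya. We keep this two-step plan, with different arguments for both steps. Corners play a similar role in scattering [9].

**Analytical tools.** Coupled Carleman estimates for velocity and pressure go back to [5, 10, 11]. We borrow the time cutoff of Vessella [12] and the treatment of divergence-form sources of Koch and Tataru [13]. The tilt in our weight is modeled on the change of variables of Adolfsson and Escauriaza [14]. Our lower bound is a dimension count in the spirit of Mandache [15].

## 3 Method

### 3.1 Problem Setting

Let $d\in\{2,3\}$, let $\Omega\subset\mathbb R^d$ be open and connected, and put $\Omega_r=\Omega\cap B_r(0)$.

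**Vertices.** Suppose that, after a rigid motion, $\Omega_R=\{x\in B_R:x_d>g(x')\}$, where $g$ is Lipschitz, $g(0)=0$, and

$$|g(x')-x'\cdot\nabla g(x')|\le L|x'|^2\quad\text{for a.e. }|x'|<R. \tag{1}$$

Integrating along rays shows that $g_0(x')=\lim_{r\downarrow0}g(rx')/r$ exists and that $|g-g_0|\le L|x'|^2$. We call $0$ a *vertex* if the graph of $g_0$ contains open pieces of $d$ hyperplanes with linearly independent normals.

In the plane, this covers any two $C^2$ arcs meeting at an angle in $(0,2\pi)\setminus\{\pi\}$. In space, it covers the vertices of convex polyhedra, seen from either side, and their images under $C^2$ diffeomorphisms.

Put $D_\rho=\{|x'|<\rho,\ g(x')<x_d<(1+\operatorname{Lip}g)\rho\}$. Fix any $\rho_0\le1$ with $\overline{D_{2\rho_0}}\subset B_R$, and let $D=D_{\rho_0}$. The observed patch is

$$\Gamma=\{(x',g(x')):|x'|<\rho_0\}.$$

**Flows.** Let $I$ be an open time interval, and scale the viscosity to one. A *flow* is a solution of

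$$\partial_tu-\Delta u+u\cdot\nabla u+\nabla p=0,\qquad \operatorname{div}u=0\quad\text{in }\Omega\times I,$$

with $u$ and $\nabla p$ smooth in the interior, $u=0$ on $\partial\Omega\cap B_R$, and

$$u\in L^\infty(\Omega_R\times I)\cap C^\infty(I;H^1(\Omega_R)),\qquad p\in C(I;L^2(\Omega_R)).$$

Nothing is assumed on the rest of the boundary, and the pressure may be unbounded at edges and corners. The *wall pressure* is $\lim_{\delta\downarrow0}p(x+\delta\mathbf e_d,t)$. It exists for a.e. $x\in\Gamma$ and lies in $L^2(\Gamma)$ by Lemma 8.

For stability we use the class $\mathcal F_M$ of flows satisfying, for all $t\in I$ and $k\ge1$,

$$\|u\|_{L^\infty(\Omega)}+\|u\|_{H^1(\Omega)}+\|p\|_{L^2(\Omega)}\le M,\qquad \|\partial_t^ku\|_{L^2(\Omega)}\le M^{k+1}k!.$$

The second condition is vacuous for steady flows. The size of $M$, and hence the Reynolds number, is unrestricted.

### 3.2 Overview

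Consider a steady Stokes flow $(w,q)$ in a polyhedral cone, with $w=0$ and $q=0$ on the wall. The field

$$h=w-\tfrac12xq$$

is harmonic, as in the classical representation of Stokes flows. On a face with normal $n$ we have $x\cdot n=0$, and incompressibility gives $\partial_n(w\cdot n)=0$. So $h\cdot n$ has zero Cauchy data there and vanishes identically. With $d$ independent normals, $h=0$. Then $\operatorname{div}(xq)=0$, so $q$ is homogeneous of degree $-d$. Since $q$ is locally square integrable, $q=0$ and $w=0$.

At distance $r$ from a vertex, inertia and wall curvature are perturbations of size $O(r)$. A quantitative form of this argument therefore forces the difference of two flows to vanish to infinite order. A Carleman estimate then carries the vanishing outward.

### 3.3 Noisy Taps and the Estimator

For the statistical results, let $\Omega=B_3\setminus\overline{\mathcal O}$, where $\mathcal O\Subset B_1$ is a Lipschitz body. Assume it has a vertex near which $\Omega$ is the image of a polyhedral cone under a smooth diffeomorphism. Fix an integer $s\ge2$. Let $\mathcal S$ consist of the steady flows in $\mathcal F_M$ with $u=0$ on $\partial\mathcal O$ and $\|u\|_{H^s(B_3\setminus\overline{B_1})}\le M$. We observe

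$$y_i=p(x_i)+\sigma\xi_i,\qquad i=1,\dots,N,$$

where $\sigma>0$, the $x_i$ are uniform on $\partial\mathcal O$, the $\xi_i$ are standard normal, and all are independent.

Partition $\Gamma$ into cells $Q$ lying over a grid of side $N^{-1/d}$ in $x'$, and set

$$\widehat P=\sum_Q\mathbf 1_Q\,\frac{|\partial\mathcal O|}{N|Q|}\sum_{i:\,x_i\in Q}y_i .$$

The estimator $(\hat u,\hat p)$ is a member of $\mathcal S$ that minimizes $\|\hat p-\widehat P\|_{L^1(\Gamma)}$ to within $1/N$. Choosing it from a countable dense subfamily makes it measurable.

## 4 Theoretical Analysis

The results are collected here and proved in Appendices A–E.

### 4.1 Identifiability

**Theorem 1 (Wall pressure determines the flow).** *Let $0$ be a vertex, and let $(u,p)$ and $(\tilde u,\tilde p)$ be flows. If $p-\tilde p=c(t)$ on $\Gamma\times I$, then $u=\tilde u$ and $p-\tilde p=c(t)$ throughout $\Omega\times I$.*

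The patch $\Gamma$ and the interval $I$ can both be arbitrarily small.

**Proposition 2 (Failure without a vertex).**

*(a) In a Lipschitz polyhedral cone whose face normals do not span $\mathbb R^d$, there is a nonzero steady no-slip solution with $p\equiv0$.*

*(b) Outside a disk there is a nonzero steady no-slip solution with zero wall pressure.*

*(c) Let $\Sigma$ be the real-analytic boundary of a bounded body. For any analytic function $p_0$ and analytic tangent field $T$ on $\Sigma$, there is a steady solution in a neighborhood of $\Sigma$ with $u=0$, $p=p_0$ and $\partial_nu=T$ on $\Sigma$.*

Thus, for Lipschitz polyhedral cones, wall pressure determines the flow exactly when the normals span.

**Corollary 3 (Finitely many taps).** *Let $0$ be a vertex. Suppose that $\Gamma$ is covered, up to a null set, by finitely many connected analytic faces $\Sigma_j\subset\partial\Omega$. Let $(u_\mu,p_\mu)$ be flows indexed by a connected open subset of $\mathbb R^m$, with wall pressure analytic in $(\mu,x,t)$ on each face. For almost every choice of $2m+1$ points in each $\Sigma_j\times I$, the pressures at those points determine the flow within the family.*

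**Remark 4 (What is new).** To our knowledge, Theorem 1 is the first uniqueness theorem for the nonlinear equations from local wall pressure alone. Its proof also applies to the linear Stokes system, and hence to Stokes eigenfunctions. Compared with [8], it allows convection, time dependence, curved walls, the angle $3\pi/2$ and three dimensions. It uses every face at the vertex, whereas [8] needs only one side in its setting.

### 4.2 Stability

**Theorem 5 (Interior stability).** *Let $0$ be a vertex, $V\Subset\Omega$ an open set and $J\subset I$ a compact interval. There are $C,c>0$ with the following property. If two flows in $\mathcal F_M$ satisfy $\sup_{t\in I}\|p-\tilde p\|_{L^1(\Gamma)}\le\varepsilon\le\frac12$, then*

$$\|u-\tilde u\|_{L^2(J;H^1(V))}+\|p-\tilde p\|_{L^2(J;H^1(V))}\le C\exp\big(-c\sqrt{\log(1/\varepsilon)}\big).$$

### 4.3 Capacity under Surface Sensing

Let $\mathcal R_N=\inf_{\check u}\sup_{\mathcal S}\mathbb E\|\check u-u\|_{L^2(\Omega)}$, where the infimum is over all estimators.

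**Theorem 6 (Minimax error).** *In the setting of Section 3.3 there are $C,c,\gamma>0$ such that, for large $N$,*

$$c(\log N)^{-s}\le\mathcal R_N\le C(\log N)^{-\gamma}.$$

*The estimator $\hat u$ satisfies the upper bound. For each $V\Subset\Omega$ it also satisfies*

$$\sup_{\mathcal S}\mathbb E\|\hat u-u\|_{L^2(V)}\le C_V\exp(-c_V\sqrt{\log N}).$$

**Corollary 7 (Primitive count).** *Some estimator of the form $\sum_{k\le K}a_k\varphi_k/\sum_{k\le K}\varphi_k$, with Gaussians $\varphi_k$ and $K\le C(\log N)^{sd}$, has worst-case risk at most $C\mathcal R_N$.*

So the polynomial rate obtained in [1] under stable sampling is unattainable on $\mathcal S$ from wall pressure. Beyond a polylogarithmic count, additional primitives improve the worst-case error by at most a constant factor.

## 5 Benchmark Geometries

The table applies the results to Navier–Stokes flow in geometries like those of [1].

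| Observed wall | Does its pressure determine the flow? |
|---|---|
| Entire circular cylinder | No, without further information (Proposition 2b) |
| Entire analytic body | No, in a neighborhood of the body (Proposition 2c) |
| Airfoil trailing edge with nonzero wedge angle | Yes (Theorem 1) |
| One bottom corner of a cubic cavity | Yes (Theorem 1) |

Consider an analytic family of steady airfoil flows indexed by angle of attack and Reynolds number. By Corollary 3, five generic taps on each side of the trailing edge identify the flow.

## 6 Conclusion

The shape of a body affects what its surface pressure can reveal. A single vertex makes the Navier–Stokes flow identifiable, with a quantitative stability estimate. The resulting worst-case rates call for polylogarithmic model capacity.

**Limitations and discussion.** We do not know whether the modulus in Theorem 5 is optimal, and the exponents in Theorem 6 are not matched. We leave open whether one face suffices. The estimator is not designed to be computationally efficient. Turbulence closures are not covered, and training on a low-dimensional family can give faster rates than the worst case.

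## References

[1] H. Huang, M. Li, Z. Gao, X. Zhou, X. Huang, X. Sun. FluidSplat: Reconstructing physical fields from sparse sensors via Gaussian primitives. arXiv:2605.18866, 2026.

[2] J. Santos et al. Development of the Senseiver for efficient field reconstruction from sparse observations. *Nat. Mach. Intell.* 5, 2023.

[3] A. Bonito, D. Guignard. A near-optimal recovery algorithm for the Stokes equations with incomplete information on the boundary conditions. arXiv:2604.28051, 2026.

[4] R. Nickl, E. Titi. On posterior consistency of data assimilation with Gaussian process priors: the 2D Navier–Stokes equations. arXiv:2307.08136.

[5] C. Fabre, G. Lebeau. Prolongement unique des solutions de l'équation de Stokes. *Comm. PDE* 21, 1996.

[6] M. Badra, F. Caubet, J. Dardé. Stability estimates for Navier–Stokes equations and application to inverse problems. arXiv:1609.03819.

[7] J.-L. Lions, E. Zuazua. Approximate controllability of a hydro-elastic coupled system. *ESAIM COCV* 1, 1996.

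[8] A. Osses, J.-P. Puel. Unique continuation property near a corner and its fluid-structure controllability consequences. *ESAIM COCV* 15, 2009.

[9] E. Blåsten, L. Päivärinta, J. Sylvester. Corners always scatter. *Comm. Math. Phys.* 331, 2014.

[10] R. Regbaoui. Strong unique continuation for Stokes equations. *Comm. PDE* 24, 1999.

[11] C.-L. Lin, J.-N. Wang. Optimal three-ball inequalities and quantitative uniqueness for the Stokes system. arXiv:0812.3730.

[12] S. Vessella. Carleman estimates, optimal three cylinder inequality, and unique continuation properties for solutions to parabolic equations. *Comm. PDE* 28, 2003.

[13] H. Koch, D. Tataru. Carleman estimates and unique continuation for second-order elliptic equations with nonsmooth coefficients. *CPAM* 54, 2001.

[14] V. Adolfsson, L. Escauriaza. $C^{1,\alpha}$ domains and unique continuation at the boundary. *CPAM* 50, 1997.

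[15] N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* 17, 2001.

[16] B. Dahlberg. On the Poisson integral for Lipschitz and $C^1$-domains. *Studia Math.* 66, 1979.

[17] D. Jerison, C. Kenig. The inhomogeneous Dirichlet problem in Lipschitz domains. *J. Funct. Anal.* 130, 1995.

[18] E. Fabes, C. Kenig, G. Verchota. The Dirichlet problem for the Stokes system on Lipschitz domains. *Duke Math. J.* 57, 1988.

[19] R. Brown, Z. Shen. Estimates for the Stokes operator in Lipschitz domains. *Indiana Univ. Math. J.* 44, 1995.

[20] M. Mitrea, M. Wright. Boundary value problems for the Stokes system in arbitrary Lipschitz domains. *Astérisque* 344, 2012.

[21] V. Adolfsson, L. Escauriaza, C. Kenig. Convex domains and unique continuation at the boundary. *Rev. Mat. Iberoam.* 11, 1995.

[22] X. Tolsa. Unique continuation at the boundary for harmonic functions in $C^1$ domains and Lipschitz domains with small constant. arXiv:2004.10721.

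[23] C. Morrey. On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I. *Amer. J. Math.* 80, 1958.

[24] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. arXiv:math/0111135.

## A Notation and Preliminaries

Constants $C,c>0$ and exponents $\theta\in(0,1)$ may change between lines. They depend on the geometry, the time intervals and the a priori bounds.

**Cited results.** Besides standard regularity theory in the interior and at smooth walls, we use the following. In (F1) and (F2), $U$ is a bounded Lipschitz domain with connected boundary.

- **(F1)** [16, 17] Integration against harmonic measure is an isomorphism $\mathcal P$ from $L^2(\partial U)$ onto the harmonic functions in $H^{1/2}(U)$. The function $\mathcal Pf$ has nontangential limit $f$ a.e. It is the variational solution if $f\in H^{1/2}(\partial U)$, and it vanishes continuously on open boundary pieces where $f=0$. For some $\beta\in(1,2)$, $\|\mathcal Pf\|_{L^\beta(U)}\le C\|f\|_{L^\beta(\partial U)}$.
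- **(F2)** [18–20] If $(v,P)\in H^1\times L^2$ solves the homogeneous Stokes system in $U$, then $\|P\|_{H^{1/2}(U)}\le C(\|v\|_{H^1(\partial U)}+\|P\|_{L^2(U)})$.
- **(F3)** [19, 20] In a bounded Lipschitz domain with $d\le3$, the no-slip Stokes solution with force $f$ satisfies $\|v\|_{L^\infty}\le C\|f\|_{L^2}$.
- **(F4)** [21] Let $z$ be harmonic above a Lipschitz graph in a ball whose center $y$ lies above the graph. Suppose $z$ vanishes on the graph, and extend it by zero. If the outer normal satisfies $(x-y)\cdot\nu\ge0$ a.e., then $\log\int_{B_\rho(y)}z^2$ is convex in $\log\rho$. This follows by integration from the statement for spherical means in [22, Lemma 2.2], whose proof does not use the size of the Lipschitz constant.
- **(F5)** [23] A bounded family of steady Navier–Stokes velocities is uniformly real analytic on compact interior sets.

**Lemma 8 (Wall pressure).** *Let $(v,P)\in H^1\times L^2$ solve $-\Delta v+\nabla P=f\in L^2$ and $\operatorname{div}v=0$ in $D_{2\rho_0}$, with $v=0$ on the graph of $g$. Then $P$ has boundary values on $\Gamma$, and*

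$$\|P\|_{L^2(\Gamma)}\le C(\|f\|_{L^2}+\|v\|_{H^1}+\|P\|_{L^2}).$$

*With $\mathcal P$ taken in $D$, the function $P-\mathcal P(\mathbf 1_\Gamma P)$ lies in $H^1(\Omega_r)$ for $r<\rho_0$ and has zero trace on the wall.*

*Proof.* By Fubini's theorem, choose $\rho\in(\rho_0,2\rho_0)$ with $\|v\|_{H^1(\partial D_\rho)}\le C\|v\|_{H^1}$. Subtract the Stokes volume potential of $f$, which lies in $H^2\times H^1$, and apply (F2) in $D_\rho$. This gives $P=P_1+P_2$ in $D$, with $P_1\in H^1$ and $P_2\in H^{1/2}$ harmonic. The estimate follows from (F1) and the trace theorem. Moreover,

$$P-\mathcal P(\mathbf 1_\Gamma P)=\big(P_1-\mathcal P(P_1|_{\partial D})\big)+\mathcal P(\mathbf 1_{\partial D\setminus\Gamma}P).$$

The first term is in $H_0^1(D)$. The second is harmonic and vanishes continuously on $\Gamma$, so it is locally $H^1$ up to $\Gamma$ by Caccioppoli's inequality. ∎

The lemma applies to a flow at each time, with $f=-\partial_tu-u\cdot\nabla u$. By linearity, the wall pressure is continuous in time with values in $L^2(\Gamma)$.

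**The difference system.** Given two flows, put

$$w=u-\tilde u,\qquad q=p-\tilde p,\qquad q_\Gamma=\mathcal P(\mathbf 1_\Gamma q),\qquad q_0=q-q_\Gamma .$$

Both $w$ and $q_0$ vanish on the wall in $B_{\rho_0}$, and

$$\partial_tw-\Delta w=-\nabla q_0+\operatorname{div}F,\qquad -\Delta q_0=\operatorname{div}G. \tag{2}$$

Here $F=\tilde u\otimes\tilde u-u\otimes u-q_\Gamma\,\mathrm{Id}$ and $G=(u+\tilde u)\cdot\nabla w$. The second equation uses $\operatorname{div}(w\cdot\nabla\tilde u)=\operatorname{div}(\tilde u\cdot\nabla w)$. Since the velocities are bounded,

$$|F|\le C(|w|+|q_\Gamma|),\qquad |G|\le C|\nabla w|. \tag{3}$$

With all norms in $L^2(\Omega_r)$ at time $t$, define

$$E(r,t)=r^{-1}\|w\|+\|\nabla w\|+\|q_0\|+r\|\nabla q_0\|.$$

By the Poincaré and Caccioppoli inequalities, $E(r,t)\le C$ for $r\le\rho_0/2$ and $t$ in a compact interval.

## B Decay at a Vertex

**Lemma 9 (Approximate rigidity).** *Let $r$ be small and $U=B_1\cap r^{-1}\Omega$. Let $v,P\in H^1(B_1)$ vanish outside $U$ and have norms at most one. Suppose that $\operatorname{div}v=0$ and*

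$$\|\Delta v-\nabla P\|_{H^{-1}(U)}+\|\Delta P\|_{H^{-1}(U)}\le C_0r .$$

*Then $\|v\|_{H^1(B_{1/4})}+\|P\|_{H^1(B_{1/4})}\le Cr^\theta$.*

*Proof.* Put $h=v-xP/2$. Then $\Delta h=\Delta v-\nabla P-x\Delta P/2$, so $\|\Delta h\|_{H^{-1}(U)}\le Cr$. The wall of $U$ lies within vertical distance $Lr$ of the boundary of the cone $\mathcal C=\{x_d>g_0(x')\}$.

**Crossing one face.** Fix a ball $B\Subset B_1$ centered on a flat piece of $\partial\mathcal C$, so small that $g_0$ is linear over its projection. By homogeneity, this piece lies in a hyperplane through the origin. Let $n$ be its inward unit normal, and write $x_n=x\cdot n$ and $h_n=h\cdot n$. We claim that

$$\Big|\int\nabla h_n\cdot\nabla\phi\Big|\le Cr^{1/2}\|\phi\|_{C^1}\qquad\text{for all }\phi\in C_c^\infty(B). \tag{4}$$

Let $\kappa=(L+1)r$. Choose $\chi=\chi(x_n)$ equal to $0$ for $x_n\le\kappa$ and to $1$ for $x_n\ge2\kappa$, with $|\chi'|\le C/r$. Then $\chi\phi\in H^1_0(U)$, and

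$$\int\nabla h_n\cdot\nabla\phi=\int\nabla h_n\cdot\nabla(\chi\phi)+\int(1-\chi)\nabla h_n\cdot\nabla\phi-\int\chi'\phi\,\partial_nh_n .$$

The first term is at most $Cr\cdot r^{-1/2}\|\phi\|_{C^1}$. The second integrand is supported in $Z=B\cap\{|x_n|\le2\kappa\}$, which has volume $O(r)$. So the second term also obeys (4).

For the third term, incompressibility gives

$$\partial_nh_n=-\operatorname{div}_{\rm tan}v_{\rm tan}-\tfrac12P-\tfrac12x_n\partial_nP .$$

Integrate the tangential divergence by parts, which does not differentiate $\chi'$. The third term is then at most

$$Cr^{-1/2}\big(\|v\|_{L^2(Z)}+\|P\|_{L^2(Z)}+r\|\nabla P\|_{L^2}\big)\|\phi\|_{C^1}.$$

Poincaré's inequality on vertical segments starting at the wall bounds the bracket by $Cr$. This proves (4).

**Reaching the interior.** Let $y=\mathbf e_d/8$, and fix a ball $B^*\Subset\mathcal C\cap B_1$ centered at $y$. Choose a connected open set $O\Subset B\cup(\mathcal C\cap B_1)$ that contains $\overline{B^*}$ and a ball $B^-\Subset B\cap\{x_n<0\}$.

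Estimate (4) also holds for test functions supported in a fixed compact subset of $\mathcal C\cap B_1$, since that set lies in $U$ for small $r$. Mollify $h_n$ at scale $\lambda=r^{1/(2d+4)}$. This changes $h_n$ by $O(\lambda)$ in $L^2(O)$. By (4), the Laplacian of the mollification is bounded on $O$ by $Cr^{1/2}\lambda^{-d-1}=C\lambda$.

Subtracting a Newtonian potential therefore gives a harmonic function $z$ on $O$ with $\|z-h_n\|_{L^2(O)}\le C\lambda$. Since $h_n=0$ on $B^-$, a finite chain of three-ball inequalities gives $\|z\|_{L^2(B^*)}\le C\lambda^\theta$. Applying this to $d$ independent normals yields

$$\|h\|_{L^2(B^*)}\le Cr^\theta .$$

**Returning to the vertex.** Write $h=h^0+h^1$, where $h^1\in H^1_0(U)$ has norm $O(r)$ and $h^0$ is harmonic in $U$. The wall of $U$ is the graph of $g_r(x')=g(rx')/r$. On it, $(x-y)\cdot\nu$ is a positive multiple of

$$x'\cdot\nabla g_r-g_r+\tfrac18\ge\tfrac18-Lr>0 .$$

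Apply (F4) to the components of $h^0$, using the balls $B^*$, $B_{5/8}(y)$ and $B_{7/8}(y)$. This gives $\|h\|_{L^2(B_{1/2})}\le Cr^\theta$. By Caccioppoli's inequality, $\|h\|_{H^1(B_{3/8})}\le Cr^\theta$.

**Recovering the pressure.** We have $\operatorname{div}(xP)=-2\operatorname{div}h$, and

$$\int_{B_\rho}P\operatorname{div}(xP)=\frac d2\int_{B_\rho}P^2+\frac\rho2\int_{\partial B_\rho}P^2 .$$

Hence $\|P\|_{L^2(B_{3/8})}\le Cr^\theta$. Caccioppoli's inequality gives the same bound in $H^1(B_{1/4})$. The bound for $v=h+xP/2$ follows. ∎

**Proposition 10 (Gain at each scale).** *For small $r$ and every $t$,*

$$E(r/4,t)\le Cr^\theta\Big(E(r,t)+\|\partial_tw(t)\|_{L^2(\Omega_r)}+r^{-1}\|q_\Gamma(t)\|_{L^2(D)}\Big). \tag{5}$$

*Proof.* Call the bracket $A$; we may assume $A>0$. Set $v(x)=w(rx,t)/r$ and $P(x)=q_0(rx,t)$, extended by zero. Their $H^1(B_1)$ norms are at most $r^{-d/2}A$. By (2),

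$$\Delta v-\nabla P=r(\partial_tw)(rx)-\operatorname{div}[F(rx)],\qquad \Delta P=-r\operatorname{div}[G(rx)].$$

By (3), both right sides have $H^{-1}(U)$ norm at most $Cr\cdot r^{-d/2}A$. Divide by $r^{-d/2}A$ and apply Lemma 9. ∎

## C Propagation from a Vertex

### C.1 A Carleman Estimate

Write $r=|x|$, and set

$$\varphi=-\log r+r^{1/2}+(L+1)x_d,\qquad \|f\|_\tau=\|r^{-1}e^{\tau\varphi}f\|_{L^2(\Omega\times\mathbb R)} .$$

**Lemma 11.** *There are $r_*,\tau_*,C>0$ with the following property. Let $a\in\{0,1\}$, $b\in\{0,\frac12\}$ and $\tau\ge\tau_*$. Suppose $z\in L^2(\mathbb R;H^1_0(\Omega_{r_*}))$ solves $(a\partial_t-\Delta)z=f+\operatorname{div}F$ with $f,F\in L^2$. Suppose also that $z,f,F$ vanish outside a compact subset of $\{0<r\le r_*/2\}\times\mathbb R$. Then*

$$\tau^{3/2}\|r^{b+1/4}z\|_\tau+\tau^{1/2}\|r^{b+5/4}\nabla z\|_\tau\le C\big(\|r^{b+2}f\|_\tau+\tau\|r^{b+1}F\|_\tau\big). \tag{6}$$

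*The same holds in a full ball with no wall.*

*Proof.* First take $F=0$, and allow any compact support in $\{0<r<r_*\}\times\mathbb R$. Mollifying in $t$, we may assume that $z$ is smooth in time and that $\Delta z\in L^2$.

**Conjugation.** Put $\xi=-\log r$ and $\psi=\tau\varphi+b\log r$. Until the last step, derivatives and integrals refer to the cylinder metric $r^{-2}dx^2=d\xi^2+d\omega^2$. For $v=e^\psi r^{(d-2)/2}z$ we have

$$-e^\psi r^{(d+2)/2}f=Sv+Av,$$

where

$$S=\Delta+|\nabla\psi|^2-\tfrac{(d-2)^2}4,\qquad A=A_0-ar^2\partial_t,\qquad A_0=-2\nabla\psi\cdot\nabla-\Delta\psi .$$

Since $\psi=(\tau-b)\xi+\tau e^{-\xi/2}+\tau(L+1)e^{-\xi}\omega_d$,

$$\psi_\xi=\tau\big(1+O(r^{1/2}+\tau^{-1})\big),\qquad \nabla_\omega\psi=O(\tau r),\qquad \nabla^2\psi=\tfrac\tau4r^{1/2}d\xi^2+O(\tau r). \tag{7}$$

Also $\Delta\psi$ and $\Delta^2\psi$ are $O(\tau r^{1/2})$.

**The wall.** Let $\mathfrak d=x_d-g(x')$. By (1), the derivative of $\mathfrak d$ along the vector field $\nabla\psi$ equals, almost everywhere,

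$$\tau(L+1)r^2-\big(\tau-b-\tfrac\tau2r^{1/2}\big)\big(\mathfrak d+g-x'\cdot\nabla_{x'}g\big)\ge\tau(r^2-|\mathfrak d|).$$

This is positive near the wall, so the forward flow $\Phi_\epsilon$ of $\nabla\psi$ preserves the fluid side. Thus $v_\epsilon=v\circ\Phi_{-\epsilon}\in H^1_0$ for small $\epsilon>0$. By convexity,

$$\int|\nabla v_\epsilon|^2-\int|\nabla v|^2\ge-2\int\Delta v\,(v_\epsilon-v).$$

Change variables in the first integral, divide by $\epsilon$, and let $\epsilon\downarrow0$. We obtain the Rellich inequality

$$2\int\Delta v\,\nabla\psi\cdot\nabla v\le\int\big(\Delta\psi\,|\nabla v|^2-2\nabla^2\psi(\nabla v,\nabla v)\big). \tag{8}$$

**The cross terms.** Take $r_*$ small and $\tau_*$ large. Integration by parts, (8) and (7) give

$$\begin{aligned}2\langle Sv,A_0v\rangle&\ge\int\Big(4\nabla^2\psi(\nabla v,\nabla v)+\big(4\nabla^2\psi(\nabla\psi,\nabla\psi)-\Delta^2\psi\big)v^2\Big)\\&\ge\tfrac12\tau^3\int r^{1/2}v^2-C\tau\int r|\nabla v|^2 .\end{aligned}$$

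If $a=1$, use $\partial_\xi r^2=-2r^2$ and $r^2v_t=A_0v-Av$ to get

$$\begin{aligned}2\langle Sv,-r^2v_t\rangle&=-4\int v_\xi\,r^2v_t\\&=\int\big(4v_\xi Av+8v_\xi\nabla\psi\cdot\nabla v+4\Delta\psi\,vv_\xi\big)\\&\ge-\|Av\|^2-C\tau\int r(|\nabla v|^2+v^2).\end{aligned}$$

In the last step, $8\psi_\xi v_\xi^2\ge7\tau v_\xi^2$ absorbs the multiples of $v_\xi^2$ produced by Young's inequality. For either value of $a$, it follows that

$$\|Sv+Av\|^2\ge\|Sv\|^2+\tfrac13\tau^3\int r^{1/2}v^2-C\tau\int r|\nabla v|^2 .$$

Pairing $Sv$ with $\tau r^{1/2}v$ gives

$$\tau\int r^{1/2}|\nabla v|^2\le\|Sv\|^2+C\tau^3\int r^{1/2}v^2 .$$

Since $r\le r_*^{1/2}r^{1/2}$, the negative term is absorbed when $r_*$ is small. Returning to $z$ proves (6) for $F=0$.

**Divergence-form sources.** Return to Euclidean notation. Suppose the supports lie in $\{r\ge\rho\}$. In $\Omega\cap\{\rho/2<r<r_*\}$, solve

$$(a\partial_t-\Delta+16\tau^2r^{-2})z_1=\operatorname{div}F,$$

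with zero Dirichlet data and with $z_1=0$ at early times. Test with $e^{2\psi}z_1$ and use $|\nabla\psi|\le2\tau/r$. This yields

$$\|r^{b+1}\nabla z_1\|_\tau+\tau\|r^bz_1\|_\tau\le C\|r^{b+1}F\|_\tau. \tag{9}$$

Choose $\chi$ compactly supported in $\{\rho/2<r<r_*\}\times\mathbb R$ and equal to one near the supports of $z$ and $F$. We can arrange $|\nabla^j\chi|\le Cr^{-j}$ for $j\le2$ and $|\chi_t|\le1$. Then

$$(a\partial_t-\Delta)(z-\chi z_1)=f+16\tau^2r^{-2}\chi z_1+2\nabla\chi\cdot\nabla z_1+(\Delta\chi-a\chi_t)z_1 .$$

Apply the case $F=0$ to $z-\chi z_1$, and bound every term containing $z_1$ by (9). ∎

### C.2 From a Small Scale to a Fixed Scale

**Proposition 12.** *Fix a sufficiently small $r_0$, and put $r_1=r_0/64$. Let $J'\subset\operatorname{int}J$ be compact subintervals of $I$. For $0<\rho<r_1$ and $\tau\ge\tau_*$,*

$$\|E(r_1)\|_{L^2(J')}\le C\rho^{-2\tau}\big(\|E(\rho)\|_{L^2(J)}+\|q_\Gamma\|_{L^2(D\times J)}\big)+Ce^{-\tau}\|E(r_0)\|_{L^2(J)}, \tag{10}$$

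*where $C$ is independent of $\rho$ and $\tau$.*

*Proof.* Take $r_0\le\min(r_*,\rho_0/2)$ so small that $(2r)^{-\tau}\le e^{\tau\varphi}\le(2/r)^\tau$ for $r\le r_0$. Let $\chi(x)$ equal one on $\{\rho\le r\le r_0/4\}$ and vanish outside $\{\rho/2\le r\le r_0/2\}$, with $|\nabla^j\chi|\le Cr^{-j}$. Put

$$\delta(t)=\operatorname{dist}(t,\mathbb R\setminus J),\qquad \zeta=\exp(-\delta^{-3}).$$

Define

$$\begin{aligned}X&=\tau^{3/2}\|r^{1/4}\zeta\chi w\|_\tau+\tau^{1/2}\|r^{5/4}\zeta\chi\nabla w\|_\tau,\\Y&=\tau\|r^{3/4}\zeta\chi q_0\|_\tau+\|r^{7/4}\zeta\chi\nabla q_0\|_\tau .\end{aligned}$$

Apply (6) to $\zeta\chi w$ with $(a,b)=(1,0)$, and to $\zeta\chi q_0$ with $(a,b)=(0,\frac12)$. Divide the second estimate by $\tau^{1/2}$. By (2) and (3),

$$X\le Cr_0^{1/4}(X+Y)+C\|r^2\zeta'\chi w\|_\tau+C\mathcal E,\qquad Y\le Cr_0^{1/4}X+C\mathcal E .$$

Here $\mathcal E$ collects the terms containing $q_\Gamma$ or a derivative of $\chi$. It satisfies

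$$\mathcal E\le C\tau(4/\rho)^{\tau+1}\big(\|E(\rho)\|_{L^2(J)}+\|q_\Gamma\|_{L^2(D\times J)}\big)+C\tau(8/r_0)^{\tau+1}\|E(r_0)\|_{L^2(J)} .$$

The constants so far do not depend on $r_0$. Fixing $r_0$ small, we get

$$X+Y\le C_1\|r^2\zeta'\chi w\|_\tau+C\mathcal E .$$

Now $|\zeta'|\le3\delta^{-4}\zeta\le C\zeta^{1/2}$. The region where $6C_1\delta^{-4}r^{7/4}\le\tau^{3/2}$ contributes at most $X/2$ to the first term. Elsewhere $\delta^{-3}\ge c(\tau/r)^{9/8}$, so

$$|\zeta'|e^{\tau\varphi}\le C\exp\big(-c(\tau/r)^{9/8}+2\tau/r\big)\le C .$$

Therefore $X+Y\le C\mathcal E+C\|E(r_0)\|_{L^2(J)}$.

On $\{\rho\le r\le r_1\}\times J'$, every weight in $X+Y$ is at least $c(2r_1)^{-\tau}$. Multiply by $(2r_1)^\tau$, use $16r_1/r_0=1/4$, and add the contribution of $\Omega_\rho$. This gives (10). ∎

**Interior balls.** Define $E_x(r,t)$ like $E$, but on a ball $B_r(x)\Subset\Omega$ and with $q$ in place of $q_0$. The same proof applies with no wall and no $q_\Gamma$. For small $r$ with $B_{128r}(x)\Subset\Omega$, it gives

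$$\|E_x(r)\|_{L^2(J')}\le C^\tau\|E_x(r/4)\|_{L^2(J)}+Ce^{-\tau}\|E_x(64r)\|_{L^2(J)} .$$

The last norm is bounded, by Caccioppoli's inequality for $q$. Optimizing in $\tau$ gives

$$\|E_x(r)\|_{L^2(J')}\le C\|E_x(r/4)\|_{L^2(J)}^\theta. \tag{11}$$

For steady flows in $\mathcal F_M$, the constants are independent of $x$ and of small $r$. Indeed, rescaling the ball to a fixed radius multiplies the three quantities $E_x$ by a common factor and only decreases the constants in (3).

## D Identifiability and Stability

### D.1 Proof of Theorem 1

The function $c(t)$ is continuous. Adding it to $\tilde p$, we may assume $q_\Gamma=0$. Fix a compact interval $J\subset I$, and put $\bar E(r)=\sup_{t\in J}E(r,t)$.

Suppose $\bar E(r)=O(r^m)$, which holds for $m=0$. All time derivatives of $w$ are bounded in $L^2(\Omega_R)$ on $J$. Apply the Landau–Kolmogorov inequality on $J$ to the map $t\mapsto w(t)\in L^2(\Omega_r)$. For every $k\ge2$ it gives

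$$\sup_J\|\partial_tw\|_{L^2(\Omega_r)}\le C_k\bar E(r)^{1-1/k}.$$

Let $\theta$ be the exponent in (5), and choose $k$ with $m/k\le\theta/2$. Then (5) gives $\bar E(r)=O(r^{m+\theta/2})$. By induction, $\bar E(r)=O(r^m)$ for every $m$.

In (10), let $\rho\to0$ and then $\tau\to\infty$. This shows that $w$ and $q$ vanish on $\Omega_{r_1}\times I$. Since $\Omega$ is connected, (11) along finite chains of balls, with nested time intervals, shows that they vanish on $\Omega\times I$. ∎

### D.2 Proof of Proposition 2

(a) The cone is invariant along a unit vector $e$ orthogonal to all the normals. Its cross-section is a half-line or a sector. Let $z$ be the positive homogeneous harmonic function of positive degree on the cross-section that vanishes on its boundary. Then $u=ze$ is harmonic and divergence free, and $u\cdot\nabla u=0$.

(b) Outside the unit disk, take the azimuthal velocity $r-r^{-1}$ and the pressure $p=\int_1^r(\rho-\rho^{-1})^2\rho^{-1}\,d\rho$.

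(c) By the Cauchy–Kovalevskaya theorem, solve

$$\Delta u=u\cdot\nabla u+\nabla p,\qquad \Delta p=-\partial_iu_j\,\partial_ju_i$$

near $\Sigma$, with data $u=0$, $\partial_nu=T$, $p=p_0$ and $\partial_np=-\operatorname{div}_\Sigma T$. The function $z=\operatorname{div}u$ satisfies $\Delta z=u\cdot\nabla z$. On $\Sigma$ we have $z=T\cdot n=0$, and

$$\partial_nz=n\cdot\Delta u+n_i\partial_j(\partial_iu_j-\partial_ju_i)=\partial_np+\operatorname{div}_\Sigma T=0 .$$

Uniqueness for the analytic Cauchy problem gives $z=0$. ∎

### D.3 Proof of Corollary 3

We use Sontag's theorem [24, Theorem 2]. Let $\beta(\mu,\lambda)$ be analytic on a product of connected analytic manifolds, with $\mu$ ranging over one of dimension $m$. Then almost every $(2m+1)$-tuple of values of $\lambda$ distinguishes every pair $\mu,\mu'$ that some $\lambda$ distinguishes.

Apply this to the wall pressure on each $\Sigma_j\times I$. Equal readings force equal pressure on $\Gamma\times I$, and Theorem 1 applies. ∎

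### D.4 Proof of Theorem 5

We may assume that $\varepsilon$ is small. Lemma 8 bounds $q$ in $L^2(\Gamma)$. By (F1), $q_\Gamma$ is bounded in $H^{1/2}(D)\subset L^3(D)$. Interpolate $L^\beta(\Gamma)$ between $L^1$ and $L^2$, and then $L^2(D)$ between $L^\beta$ and $L^3$. For some $\alpha>0$ this gives

$$\sup_t\|q_\Gamma\|_{L^2(D)}\le C\varepsilon^\alpha=Ce^{-\Lambda^2},\qquad \Lambda:=\sqrt{\alpha\log(1/\varepsilon)} .$$

Choose a compact interval $J_0\subset I$ with $J\subset\operatorname{int}J_0$, and put $\bar E(r)=\sup_{t\in J_0}E(r,t)$. Cover $J_0$ by subintervals of a fixed length at most $1/(eM)$. On each, the Taylor polynomial of degree $k$ in time approximates $w$ within $Ce^{-k}$ in $L^2(\Omega)$. Its derivative approximates $\partial_tw$ within $Cke^{-k}$. Markov's inequality for polynomials therefore gives

$$\sup_{J_0}\|\partial_tw\|_{L^2(\Omega_r)}\le Ck^2\big(\bar E(r)+e^{-k}\big).$$

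Take $k=\lceil\Lambda^2\rceil$. For $e^{-2\Lambda}\le r\le e^{-\Lambda}$ and large $\Lambda$, (5) becomes

$$\bar E(r/4)\le C\Lambda^4e^{-\theta\Lambda}\big(\bar E(r)+e^{2\Lambda-\Lambda^2}\big)\le e^{-\theta\Lambda/2}\big(\bar E(r)+e^{-\Lambda^2/2}\big).$$

Iterate $\lfloor\Lambda/2\rfloor$ times, starting from $r=e^{-\Lambda}$. We reach a radius $\rho\ge e^{-2\Lambda}$ with $\bar E(\rho)\le Ce^{-c_1\Lambda^2}$, where $0<c_1\le\frac12$.

Now choose $\tau=c_1\Lambda/8$ in (10), so that $\rho^{-2\tau}\le e^{c_1\Lambda^2/2}$. On any fixed compact interval $J'\subset\operatorname{int}J_0$ we obtain

$$\|E(r_1)\|_{L^2(J')}\le Ce^{-c\Lambda}.$$

Since $q_\Gamma$ is harmonic and small, the same bound holds for $E_x$ on a fixed ball inside $\Omega_{r_1}$. Finitely many applications of (11) cover $V\times J$. ∎

## E Estimation from Noisy Taps

### E.1 Upper Bounds in Theorem 6

**The wall pressure.** Let $h=N^{-1/d}$. The mean of $\widehat P$ is the cellwise average $\bar P$ of $p$. There are $O(h^{1-d})$ cells, and $\|p\|_{L^2(\Gamma)}\le C$. By Cauchy–Schwarz,

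$$\mathbb E\|\widehat P-\bar P\|_{L^1}\le C\sum_Q\Big(N^{-1}\int_Q(p^2+\sigma^2)\Big)^{1/2}\le Ch^{1/2}.$$

At wall points at distance at least $\delta$ from the edges and the vertex, rescaled smooth-wall estimates give $|\nabla p|\le C\delta^{-3}$. For $\delta\ge h$, the cells containing other points have total area $O(\delta)$. Hence

$$\|\bar P-p\|_{L^1}\le Ch\delta^{-3}+C\delta^{1/2}.$$

Take $\delta=h^{1/4}$. Since $\|\hat p-p\|_{L^1(\Gamma)}\le2\|\widehat P-p\|_{L^1(\Gamma)}+1/N$, we obtain $\mathbb E\|\hat p-p\|_{L^1(\Gamma)}\le CN^{-1/(8d)}$.

Outside an event of probability $CN^{-1/(16d)}$, Theorem 5 applies with $\varepsilon=N^{-1/(16d)}$. On that event the error is at most $2M$. This proves the interior bound.

**The whole domain.** Let $w=\hat u-u$ and $\eta=\exp(-c\sqrt{\log N})$, and work outside the exceptional event. Since $\Omega$ is a bounded Lipschitz domain, each point at distance at least $\delta$ from $\partial\Omega$ is reached from a fixed ball by a chain of $O(\log(1/\delta))$ balls $B_{r_j}(x_j)$. The chain can be chosen with

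$$r_j=c\operatorname{dist}(x_j,\partial\Omega),\qquad B_{r_{j+1}/4}(x_{j+1})\subset B_{r_j}(x_j).$$

Iterate (11) along these chains, and sum over $O(\delta^{-d})$ terminal balls. On the remaining boundary strip use $|w|\le2M$. This gives

$$\|w\|_{L^2(\Omega)}\le C\delta^{-d}\eta^{\delta^{C_2}}+C\delta^{1/2}.$$

Choosing $\delta^{C_2}=(\log N)^{-1/4}$ proves the upper bound. ∎

### E.2 Lower Bound in Theorem 6

**Small flows.** Let $\Omega'$ be either $\Omega$ or $\Omega\cap B_2$. Consider a Stokes solution in $\Omega'$ with force $f$, no-slip data on the body, and zero-flux data $b$ on the outer sphere. A solenoidal extension of $b$, the energy estimate and (F3) give

$$\|v\|_{H^1}+\|v\|_{L^\infty}+\|P\|_{L^2}\le C\big(\|f\|_{L^2}+\|b\|_{H^{3/2}}\big), \tag{12}$$

where $P$ is normalized to have mean zero on $\Omega\cap B_2$.

Fix a small $\delta_0>0$. By contraction in $H^1\cap L^\infty$, each tangential field $b$ with $\|b\|_{H^{s-1/2}(\partial B_3)}\le\delta_0$ generates a steady flow $(u_b,p_b)$ of size $O(\delta_0)$. This flow depends continuously on $b$. Regularity near the outer shell places it in $\mathcal S$.

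**Two nearly indistinguishable flows.** Let $W_n$ be the following space of tangential fields on $\partial B_3$.

- For $d=2$, take spherical harmonics of degrees $1,\dots,4n$, multiplied by the unit tangent.
- For $d=3$, take the rotated surface gradients of spherical harmonics of those degrees.

Map $b\in W_n$ to the spherical-harmonic coefficients, of degree at most $n$, of the Cartesian components of $u_b|_{\partial B_2}$. The target has smaller dimension than $W_n$, because $2(2n+1)<8n$ and $3(n+1)^2<(4n+1)^2-1$.

By the Borsuk–Ulam theorem, some $b\in W_n$ with $\|b\|_{H^{s-1/2}}=\delta_0$ has the same image as $-b$. Put $w=u_b-u_{-b}$ and $q=p_b-p_{-b}$. The coefficients of $w|_{\partial B_2}$ vanish up to degree $n$, and by (F5) they decay exponentially. Hence

$$\|w\|_{H^{3/2}(\partial B_2)}\le Ce^{-cn}.$$

Apply (12) in $\Omega\cap B_2$ with $f=-u_b\cdot\nabla w-w\cdot\nabla u_{-b}$. This force has norm at most $C\delta_0(\|w\|_{H^1}+\|w\|_{L^\infty})$ and can be absorbed. Lemma 8 uses only that the wall is Lipschitz, so applying it in finitely many charts gives

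$$\|q\|_{L^2(\partial\mathcal O)}\le Ce^{-cn}.$$

**Separation.** On $\partial B_3$ we have $w=2b$. Trace interpolation on the shell gives

$$cn^{1/2-s}\le\|w\|_{L^2(\partial B_3)}\le C\|w\|_{L^2(\Omega)}^{1-1/(2s)}\|w\|_{H^s(B_3\setminus\overline{B_1})}^{1/(2s)} .$$

Thus $\|w\|_{L^2(\Omega)}\ge cn^{-s}$.

The Kullback–Leibler divergence between the two data distributions is

$$\frac{N\|q\|^2_{L^2(\partial\mathcal O)}}{2\sigma^2|\partial\mathcal O|}\le CNe^{-2cn}.$$

For $n=\lceil C\log N\rceil$ with $C$ large, this is at most one. Le Cam's two-point inequality gives $\mathcal R_N\ge c(\log N)^{-s}$. ∎

### E.3 Proof of Corollary 7

Start from an estimator with risk at most $2\mathcal R_N$. Project it onto a finite $\mathcal R_N$-net, in $L^2(\Omega)$, of the velocities in $\mathcal S$. The resulting estimator has risk at most $5\mathcal R_N$, and its values have uniformly bounded $H^1(\mathbb R^d)$ extensions.

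Replace each value by its averages $a_k$ on a grid of cubes of side $h=(\log N)^{-s}$ covering $B_3$. This uses $K\le Ch^{-d}$ cubes. By Poincaré's inequality and Theorem 6, it adds an error of at most $Ch\le C\mathcal R_N$.

Finally, place Gaussians $\varphi_k$ with covariance $\lambda^2\mathrm{Id}$ at the cube centers. As $\lambda\to0$, the weights $\varphi_k/\sum_j\varphi_j$ converge boundedly and almost everywhere on $\Omega$ to the indicators of the cubes. A sufficiently small $\lambda$ therefore adds an error of at most $\mathcal R_N$. ∎
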